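# Finite termination of decomposed quasiconvex optimization: smooth simple roots and nondegenerate or strictly complementary eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cunis proved that Newton's method, applied to the value of a parametrized convex subproblem, solves regular quasiconvex programs at a locally superlinear or quadratic rate. We obtain finite termination from a different convex subproblem, which in general is semi-infinite. If the signed metric at one optimal solution has a nonzero, Lipschitz continuous derivative in the level, then one subproblem posed at a sufficiently close upper bound returns the exact optimum. Nothing is required of the solution map. For strictly feasible generalized eigenvalue problems whose denominator is positive definite at a solution, the subproblem is a semidefinite program of twice the matrix order, and nondegeneracy implies finite termination. A randomized variant terminates almost surely under either nondegeneracy or strict complementarity. All subproblems are assumed to be solved exactly.

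**Keywords** Quasiconvex optimization · Decomposed optimization · Finite termination · Generalized eigenvalue problems

## 1 Introduction

A function $f$ on a convex set $C\subset\mathbb R^n$ is *quasiconvex* when all its sublevel sets are convex. In computations, these sets are described by a function $\psi:\mathbb R\times C\to\mathbb R$ that is convex in its second argument and satisfies

$$f(x)\le t\iff\psi(t,x)\le0. \tag{1}$$

Generalized eigenvalue problems and quasiconvex sum-of-squares programs are standard examples from control [1, 2]. The usual way to minimize $f$ is bisection on the level $t$, with one convex problem per step [3].

Cunis [4] applies Newton's method to the function $t\mapsto\inf_x\psi(t,x)$ instead. His main results [4, Propositions 5 and 6] assume that $\psi$ has Lipschitz continuous derivatives around the solution, that $\nabla_t\psi$ does not vanish there, and that the minimizers of $\psi(t,\cdot)$ depend on $t$ in a Lipschitz continuous way. Convergence is then locally superlinear, and quadratic if the minimizers are unique. The number of convex problems still grows with the required accuracy. Moreover, the differentiability assumption generally fails when an active eigenvalue is multiple.

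This letter shows that finitely many convex problems give the exact solution. Our subproblem lets the level range over an interval and optimizes a scale factor together with $x$. The main results are the following.

1. Suppose that, for one optimal solution $x_\star$, the scalar function $\psi(\cdot,x_\star)$ has a nonzero, Lipschitz continuous derivative around the optimal value. Then one subproblem, posed at a sufficiently close upper bound, is exact (Corollary 5). This covers every problem to which [4, Propositions 5 and 6] apply. If $\psi$ is also continuous in $t$ on a compact confidence interval, the iteration terminates from every upper bound in that interval (Theorem 6).
2. For generalized eigenvalue problems, the subproblem is a semidefinite program of twice the matrix order. Under strict feasibility and definiteness of the denominator (Assumption 3), nondegeneracy of one solution implies finite termination (Theorem 9).
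3. Under the same Assumption 3, a randomized variant terminates almost surely if one solution is nondegenerate *or* strictly complementary (Theorem 11). No second-order condition is needed, and neither solutions nor multipliers have to be unique.

For general $\psi$ the new subproblem is semi-infinite. We therefore also give a version with two constraints, which converges quadratically under uniform bounds on the $t$-derivative and needs no assumption on the solution map (Proposition 7).

Section 2 states the problems and reviews earlier work, and Sect. 3 collects the tools. The method is analysed in Sect. 4. Section 5 treats degenerate eigenvalue problems, and Sect. 6 gives two examples.

## 2 Problem statement

Let $f:C\to\mathbb R\cup\{+\infty\}$ and $\psi$ be as in (1), and let $X\subset C$ be nonempty, closed, and convex. We consider

$$t_\star=\inf_{x\in X}f(x) \tag{2}$$

together with the value function

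$$\vartheta(t)=\inf_{x\in X}\psi(t,x). \tag{3}$$

**Assumption 1** The value $t_\star$ is finite and attained, $\vartheta(t_\star)=0$, and $\vartheta(t)<0$ for all $t>t_\star$.

It follows that $\vartheta(t)\ge0$ if and only if $t\le t_\star$, and that $\psi(t_\star,x_\star)=0$ for every optimal solution $x_\star$.

Assumption 1 holds in the setting of [4]. There, $f$ is continuous, (2) has a solution, and $\psi$ is a *signed metric*, so that $\psi$ is negative exactly on the interior of the epigraph of $f$ in $\mathbb R\times C$. This interior is the set where $f(x)<t$.

We fix a closed interval $T\subset\mathbb R$ containing $t_\star$. The next assumption is needed only for statements about the whole iteration.

**Assumption 2** For each $x\in X$, the function $\psi(\cdot,x)$ is continuous on $T$ and $\psi(t,x)/(1+|t|)$ is bounded above on $T$.

### 2.1 Generalized eigenvalue problems

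Let $a,b,c$ be affine maps from $\mathbb R^n$ to spaces of symmetric matrices. The generalized eigenvalue problem is

$$t_\star=\inf_{t,x}\ t\quad\text{subject to}\quad tb(x)-a(x)\succeq0,\quad c(x)\succeq0. \tag{4}$$

**Assumption 3** There is a point $x^\circ$ with $c(x^\circ)\succ0$, and $c(x)\succeq0$ implies $b(x)\succeq0$. Problem (4) has an optimal solution at which $b$ is positive definite.

Define the $m\times m$ matrices

$$G(t,x)=\operatorname{diag}\big(tb(x)-a(x),\,c(x)\big),\qquad B(x)=\operatorname{diag}\big(b(x),\,0\big). \tag{5}$$

For problem (4) we always take $C=X=\mathbb R^n$, $T=\mathbb R$, and

$$f(x)=\inf\{t\mid G(t,x)\succeq0\},\qquad\psi(t,x)=\lambda_{\max}(-G(t,x)).$$

This is the scalarization of [4, Sect. 4.3], applied to both constraints at once.

**Proposition 1** *Assumption 3 implies (1) and Assumptions 1 and 2.*

*Proof* For fixed $x$, the set of $t$ with $G(t,x)\succeq0$ is closed. If it is nonempty, then $b(x)\succeq0$, so it is an interval unbounded above. This gives (1). The matrix $G(t_\star,x)$ is never positive definite, since otherwise $t_\star$ could be decreased. Hence $\vartheta(t_\star)=0$.

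Let $x_\star$ be optimal with $b(x_\star)\succ0$, and let $t>t_\star$. Then $tb(x_\star)-a(x_\star)\succ0$, and a short step from $x_\star$ towards $x^\circ$ makes $G(t,\cdot)$ positive definite. Hence $\vartheta(t)<0$. Assumption 2 holds because $G$ is affine in $t$. □

### 2.2 Related work

*Root-finding methods* For fractional programs, Newton's method on (3) is Dinkelbach's method [5]. Its normalized extension to several ratios has order at least $(1+\sqrt5)/2$ under regularity conditions, and order two under further ones [6]. For a single ratio with a sufficiently smooth value function, Chen, Zheng, and Xia obtain average order $\sqrt5$ [7], and Wang, Chen, and Xia obtain order $1+\sqrt3$ [8].

The latter paper also determines the limits of deterministic methods that access the problem through (3). The best worst-case error after $k$ solves is $\exp(-k\log k+O(k))$ without differentiability of $\vartheta$, and $\exp(-\Theta(2^k))$ with a Lipschitz continuous derivative. These bounds hold already for a convex function divided by a linear one. They motivate a change of subproblem.

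*Interior-point and moment methods* Interior-point methods for (4) converge to the solution in the limit [1, 9]. Huang and Nie [10] prove finite convergence of the moment hierarchy for general polynomial matrix inequalities when nondegeneracy, strict complementarity, and the second-order sufficient condition all hold at every minimizer. The required relaxation order is not specified. For the special structure (4), we need only one of the first two conditions at one minimizer, and the matrix order stays at $2m$.

*Convexification* Our subproblem combines known devices. Absorbing a scale factor into the variables is due to Charnes and Cooper [11] and Schaible [12], who solve a single ratio by one convex program; see also [13]. Local exactness of Lagrangian relaxations of nearest-point problems is studied by Cifuentes et al. [14]. Variables that depend on a parameter appear in adjustable robust optimization [15] and in the partial dualization of bilinear matrix inequalities [16]. We are not aware of a publication that derives finite termination for (2) or (4) from this combination.

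## 3 Preliminaries

*Nonnegative matrix polynomials* A symmetric polynomial matrix in one variable that is positive semidefinite on $\mathbb R$ has the form $Q(t)^\top Q(t)$ with a real polynomial matrix $Q$ [17]. In degree two, this says that $P_0+tP_1+t^2P_2\succeq0$ for all $t\in\mathbb R$ if and only if

$$\begin{pmatrix}P_0&\tfrac12P_1+W\\ \tfrac12P_1-W&P_2\end{pmatrix}\succeq0\quad\text{for some }W=-W^\top. \tag{6}$$

*Multipliers* Fix a block-diagonal pattern that is shared by all values of $G$ and refines the two blocks in (5). Let $\mathbb V$ be the space of symmetric matrices with this pattern, with the trace inner product, and put $N=\dim\mathbb V$. For an optimal solution $x_\star$ of (4), write $S=G(t_\star,x_\star)$ and define

$$\begin{aligned}
\mathcal Y&=\{Y\in\mathbb V\mid Y\succeq0,\ \langle Y,G(t_\star,x)\rangle=0\text{ for all }x\in\mathbb R^n\},\\
\mathcal L&=\{Y\in\mathbb V\mid SY=0,\ \langle Y,G(t_\star,x)\rangle=0\text{ for all }x\in\mathbb R^n\}.
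\end{aligned}$$

For $Y\succeq0$, the equation $\langle Y,S\rangle=0$ implies $SY=0$. Thus the multiplier cone $\mathcal Y$ consists of the positive semidefinite elements of the subspace $\mathcal L$.

**Definition 1** (cf. [18]) The solution $x_\star$ is *nondegenerate* if $Y=0$ is the only $Y\in\mathbb V$ that satisfies $SY=0$ and is orthogonal to all partial derivatives of $G$ at $(t_\star,x_\star)$. It is *strictly complementary* if $S+Y\succ0$ for some $Y\in\mathcal Y$.

**Lemma 2** *Let Assumption 3 hold.*

*(a) $\mathcal Y\ne\{0\}$. If $b(x_\star)\succ0$, then $\langle Y,B(x_\star)\rangle>0$ for every nonzero $Y\in\mathcal Y$.*

*(b) If $x_\star$ is nondegenerate, then $\dim\mathcal L=1$. If $x_\star$ is nondegenerate or strictly complementary, then $\mathcal L=\operatorname{span}\mathcal Y$.*

*(c) If $\mathcal L=\operatorname{span}\mathcal Y$ for some optimal solution, then this also holds for an optimal solution at which $b$ is positive definite.*

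*Proof* (a) The affine space $G(t_\star,\mathbb R^n)$ contains no positive definite matrix. Separation in $\mathbb V$ gives a nonzero $Y\succeq0$ with $\langle Y,G(t_\star,\cdot)\rangle\le0$. This affine function must be constant, and its value is $\langle Y,S\rangle\ge0$. Hence $Y\in\mathcal Y$.

Now let $Y\in\mathcal Y$, $b(x_\star)\succ0$, and $\langle Y,B(x_\star)\rangle=0$. Then the first block of $Y$ vanishes. So does the second, because $\langle Y,G(t_\star,x^\circ)\rangle=0$ and $c(x^\circ)\succ0$.

(b) Every $Y\in\mathcal L$ is orthogonal to the $x$-derivatives of $G$. Nondegeneracy therefore makes $Y\mapsto\langle Y,B(x_\star)\rangle$ injective on $\mathcal L$. By (a), $\mathcal L$ is then a line spanned by $\mathcal Y$.

If $Y\in\mathcal Y$ and $S+Y\succ0$, then $Y$ is positive definite on $\ker S$. Every $Y'\in\mathcal L$ has its range in $\ker S$, so $Y+\epsilon Y'\in\mathcal Y$ for small $\epsilon>0$. Hence $Y'\in\operatorname{span}\mathcal Y$.

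(c) Take the midpoint of the given solution and the solution in Assumption 3. It is optimal and $b$ is positive definite there. The kernel of $S$ can only shrink, so the new space $\mathcal L$ lies between $\operatorname{span}\mathcal Y$ and the old one. □

## 4 Exact decomposed optimization

The levels $t$ with $\vartheta(t)\ge0$ form the half-line $(-\infty,t_\star]$. Given an upper bound $s$, the optimal value is thus the point nearest to $s$ that satisfies $\psi(t,x)\ge0$ for all $x\in X$. We use a Lagrangian bound for this nearest-point problem.

Let $\mathcal P$ be either the set of constant maps $T\to X$ or the set of affine maps $T\to X$. We call its elements *paths*. The subproblem is

$$\varrho(s)=\sup_{\rho\in\mathbb R,\ \sigma>0,\ p\in\mathcal P}\ \rho\quad\text{subject to}\quad\sigma\psi(t,p(t))+\rho\le(t-s)^2\quad\text{for all }t\in T. \tag{7}$$

### 4.1 Properties of the subproblem

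**Lemma 3** *Problem (7) is convex in $(\rho,\sigma,z)$, where $z=\sigma p$. Let Assumption 1 hold and let $s\in T$ with $s\ge t_\star$. Then $\varrho(s)\le(s-t_\star)^2$. If $(\rho,\sigma,p)$ is feasible and $\rho\ge0$, then $t_+=s-\sqrt\rho$ lies in $[t_\star,s]$ and $f(p(t_+))\le t_+$.*

*Proof* The set of $(\sigma,z)$ with $\sigma>0$ and $z\in\sigma\mathcal P$ is convex. On it, $\sigma\psi(t,z(t)/\sigma)$ is the perspective of a convex function, hence convex. The constraint at $t=t_\star$ gives $\rho\le(s-t_\star)^2$, because $\psi(t_\star,\cdot)\ge0$ on $X$. Thus $t_+\in[t_\star,s]\subset T$. The constraint at $t=t_+$ reads $\psi(t_+,p(t_+))\le0$. □

The problem has $n+2$ variables for constant paths and $2n+2$ for affine paths. Its exactness is characterized by the following notion.

**Definition 2** A path $p\in\mathcal P$ is a *tangent path* with constants $\beta>0$ and $\gamma\ge0$ if

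$$\psi(t,p(t))\le-\beta(t-t_\star)+\gamma(t-t_\star)^2\quad\text{for all }t\in T. \tag{8}$$

**Theorem 4** *Let Assumption 1 hold, let $s\in T$, and suppose that $\delta=s-t_\star>0$. Problem (7) attains the value $\delta^2$ if and only if there is a tangent path with $2\gamma\delta\le\beta$. In that case*

$$t_\star=s-\sqrt{\varrho(s)},$$

*and $p(t_\star)$ solves (2) for every maximizer $(\rho,\sigma,p)$ of (7).*

*Proof* Put $\tau=t-t_\star$. For $\rho=\delta^2$, the constraint in (7) is

$$\sigma\psi(t,p(t))\le-2\delta\tau+\tau^2.$$

A tangent path with $2\gamma\delta\le\beta$ satisfies it with $\sigma=2\delta/\beta$. Conversely, dividing the constraint by $\sigma$ gives (8) with $\beta=2\delta/\sigma$ and $\gamma=1/\sigma$. The remaining claims follow from Lemma 3. □

**Remark 1** The path and its constants are not inputs to (7). Also, the conclusion $\varrho(s)=\delta^2$ uses only (8), the bound $2\gamma\delta\le\beta$, and $\psi(t_\star,\cdot)\ge0$.

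**Corollary 5** *Let Assumption 1 hold. Suppose that, for some optimal solution $x_\star$, the function $\psi(\cdot,x_\star)$ has an $L$-Lipschitz derivative on $T$ and $\beta=|\nabla_t\psi(t_\star,x_\star)|>0$. Then the conclusions of Theorem 4 hold for every $s\in T$ with $s>t_\star$ and $L(s-t_\star)\le\beta$.*

*Proof* The function $\psi(\cdot,x_\star)$ vanishes at $t_\star$ and is nonpositive to its right, so its derivative at $t_\star$ is $-\beta$. By Taylor's theorem, the constant path $x_\star$ satisfies (8) with $\gamma=L/2$. □

The hypotheses of [4, Proposition 5 or 6] imply those of Corollary 5 on a small interval $T$ around $t_\star$. Differentiability in $x$ and the conditions on the solution map are no longer needed.

### 4.2 The decomposed iteration

Starting from $t_0\in T$ with $t_0\ge t_\star$, consider

$$t_{k+1}=t_k-\sqrt{\varrho(t_k)}. \tag{9}$$

**Theorem 6** *Let Assumptions 1 and 2 hold. The sequence (9) is well defined and decreases to $t_\star$, and $\varrho(t_k)=0$ if and only if $t_k=t_\star$. If a tangent path exists, then $t_k=t_\star$ for some finite $k$.*

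*Furthermore, let $x_\star$ be optimal, let $\beta>0$, and put $\omega(\tau)=\psi(t_\star+\tau,x_\star)+\beta\tau$. The following hold, with the conditions on $\omega$ understood as $\tau\to0$.*

*(a) If $\omega(\tau)=O(\tau^2)$, then $t_k=t_\star$ for some finite $k$.*

*(b) If $\omega(\tau)=O(|\tau|^{1+\alpha})$ with $0<\alpha<1$, then $t_{k+1}-t_\star=O\big((t_k-t_\star)^{(1+\alpha)/(1-\alpha)}\big)$.*

*(c) If $\omega(\tau)=o(|\tau|)$, then the sequence terminates or converges Q-superlinearly.*

*Proof* By Assumption 2, every $\rho<0$ is feasible in (7) with a constant path and small $\sigma$. Hence $\varrho\ge0$. By Lemma 3, the sequence is well defined, nonincreasing, and bounded below by $t_\star$, and $\varrho(t_\star)=0$.

Let $\bar t\in T$ with $\bar t>t_\star$. There are $x\in X$ and $\epsilon,r>0$ such that $\psi(t,x)\le-\epsilon$ for all $t\in T$ with $|t-\bar t|\le2r$. By Assumption 2, there is $\sigma>0$ such that $\sigma\psi(t,x)\le(t-\bar t)^2/8$ for all other $t\in T$. If $|s-\bar t|\le r$, these other $t$ satisfy $(t-s)^2\ge(t-\bar t)^2/4$. Therefore

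$$\varrho(s)\ge\min\{\sigma\epsilon,\ r^2/2\}>0\quad\text{whenever }|s-\bar t|\le r.$$

Thus $\bar t$ is neither a zero of $\varrho$ nor the limit of (9), and $t_k\to t_\star$. If a tangent path exists, Theorem 4 gives finite termination.

By Assumption 2, $\omega$ is bounded above by a multiple of $1+|\tau|$ on $T-t_\star$. The local conditions in (a)–(c) therefore yield, on all of $T-t_\star$, the respective bounds

$$\omega(\tau)\le\gamma\tau^2,\qquad\omega(\tau)\le\gamma|\tau|^{1+\alpha},\qquad\omega(\tau)\le\epsilon|\tau|+\gamma_\epsilon\tau^2,$$

the last one for every $\epsilon>0$. In case (a), $x_\star$ is a constant tangent path.

For the other cases, let $\delta=t_k-t_\star>0$, $\sigma=2\delta/\beta$, and $E=\sup_{\tau\in T-t_\star}\{\sigma\omega(\tau)-\tau^2\}$. The triple $(\delta^2-E,\sigma,x_\star)$ is feasible in (7), so

$$t_{k+1}-t_\star=\frac{\delta^2-\varrho(t_k)}{\delta+\sqrt{\varrho(t_k)}}\le\frac E\delta. \tag{10}$$

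In case (b), the expression defining $E$ is positive only if $|\tau|^{1-\alpha}<\sigma\gamma$. Hence $E\le(\sigma\gamma)^{2/(1-\alpha)}$, and (10) gives the claim. In case (c), $\sigma\gamma_\epsilon\le1/2$ for large $k$, and then $E\le\sigma^2\epsilon^2/2$. By (10), $t_{k+1}-t_\star\le2\epsilon^2\delta/\beta^2$, where $\epsilon$ is arbitrary. □

If only individual functions $\psi(t,\cdot)$ can be passed to a solver, two levels $\ell<u$ still give a quadratic rate. Consider

$$\hat t=\inf_{r\in\mathbb R,\ \sigma>0,\ x\in X}\ r\quad\text{subject to}\quad\sigma\psi(\ell,x)+\ell\le r,\quad\sigma\psi(u,x)+u\le r, \tag{11}$$

which is convex in $(r,\sigma,\sigma x)$.

**Proposition 7** *Let Assumption 1 hold and let $t_\star\in[\ell,u]$. Suppose that, for every $x\in X$, the derivative $\nabla_t\psi(\cdot,x)$ exists, is $L$-Lipschitz, and is at most $-\beta<0$ on $[\ell,u]$. Then $|\hat t-t_\star|\le L(u-\ell)^2/(8\beta)$.*

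*Proof* Let $\tilde\psi(\cdot,x)$ be the affine interpolant of $\psi(\cdot,x)$ at $\ell$ and $u$. Its error on $[\ell,u]$ is at most $e=L(u-\ell)^2/8$. Every feasible point of (11) satisfies $r\ge t_\star+\sigma\tilde\psi(t_\star,x)\ge t_\star-\sigma e$. If $r<t_\star$, then

$$\sigma\beta(t_\star-\ell)\le\sigma\psi(\ell,x)\le r-\ell<t_\star-\ell,$$

so $\sigma<1/\beta$. Hence $\hat t\ge t_\star-e/\beta$.

Now take $x=x_\star$ and $\sigma=(u-\ell)/(\psi(\ell,x_\star)-\psi(u,x_\star))\le1/\beta$. Then $t+\sigma\tilde\psi(t,x_\star)$ is constant in $t$, and its value at $t_\star$ is at most $t_\star+e/\beta$. This value is a feasible $r$. □

With $L$ and $\beta$ known, each solve of (11) replaces a confidence interval of length $\Delta$ by one of length at most $L\Delta^2/(4\beta)$. The value function $\vartheta$ need not be differentiable.

### 4.3 Tangent paths for generalized eigenvalue problems

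For problem (4) we use affine paths. With $\sigma p(t)=z_0+tz_1$, the constraint in (7) says that

$$\sigma G\Big(t,\frac{z_0+tz_1}{\sigma}\Big)+\big((t-s)^2-\rho\big)I\succeq0\quad\text{for all }t\in\mathbb R. \tag{12}$$

The left side has degree at most two in $t$, and its coefficients are affine in $(\rho,\sigma,z_0,z_1)$. By (6), problem (7) is a semidefinite program with a matrix inequality of order $2m$. Allowing $\sigma=0$ does not change its value, by convexity.

**Lemma 8** *Let $x_\star$ solve (4) and let $D\in\mathbb V$ be orthogonal to $\mathcal L$. Then there are $v\in\mathbb R^n$ and $\gamma\ge0$ such that*

$$G(t_\star+\tau,x_\star+\tau v)\succeq\tau\big(B(x_\star)-D\big)-\gamma\tau^2I\quad\text{for all }\tau\in\mathbb R.$$

*Proof* Let $G'$ and $B'$ be the linear parts of $G(t_\star,\cdot)$ and $B$. Consider the linear map

$$(H,v)\mapsto SH+H^\top S-G'v,$$

where $H$ has the block pattern of $\mathbb V$ but need not be symmetric. A matrix $Y\in\mathbb V$ is orthogonal to its range exactly when $SY=0$ and $\langle Y,G'v\rangle=0$ for all $v$. Since $G(t_\star,x)=S+G'(x-x_\star)$, this means $Y\in\mathcal L$. Hence $D=SH+H^\top S-G'v$ for some $(H,v)$, and

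$$\begin{aligned}
G(t_\star+\tau,x_\star+\tau v)&=S+\tau\big(G'v+B(x_\star)\big)+\tau^2B'v\\
&=(I+\tau H)^\top S(I+\tau H)+\tau\big(B(x_\star)-D\big)+\tau^2\big(B'v-H^\top SH\big).
\end{aligned}$$

The first term is positive semidefinite. Take for $\gamma$ the spectral norm of $B'v-H^\top SH$. □

**Theorem 9** *Let Assumption 3 hold and suppose that (4) has a nondegenerate optimal solution. Then (9) reaches $t_\star$ in finitely many steps from every $t_0\ge t_\star$. One step suffices if $t_0$ is sufficiently close to $t_\star$.*

*Proof* By Lemma 2, we may choose $x_\star$ such that $b(x_\star)\succ0$ and $\mathcal L$ is spanned by one $Y\in\mathcal Y$ of unit trace. Then $\beta=\langle Y,B(x_\star)\rangle>0$, and $D=B(x_\star)-\beta I$ is orthogonal to $\mathcal L$. Lemma 8 gives $G(t_\star+\tau,x_\star+\tau v)\succeq(\beta\tau-\gamma\tau^2)I$, which is (8). Apply Proposition 1 and Theorems 4 and 6. □

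## 5 Implementation

If $\dim\mathcal L>1$, a tangent path need not exist (see Sect. 6). We now give an algorithm for (4) that terminates under the following weaker condition.

**Assumption 4** $\mathcal L=\operatorname{span}\mathcal Y$ for some optimal solution of (4).

By Lemma 2, nondegeneracy and strict complementarity each imply Assumption 4. In particular, it always holds for diagonal data. Indeed, the Goldman–Tucker theorem [19], applied to the linear inequalities $G(t_\star,x)\succeq0$ with zero objective, gives a strictly complementary solution.

The idea is to add free variables that cut the normalized multipliers down to a single point without changing $t_\star$. This resembles generic slicing in numerical algebraic geometry [20], but here the slice must meet the cone $\mathcal Y$.

Fix $R_1,\dots,R_{N-1}\in\mathbb V$. For $Y\in\mathbb V$ and $0\le j\le N-1$, define

$$G_{Y,j}(t,x,w)=G(t,x)+\sum_{i=1}^jw_i\big(R_i-\langle R_i,Y\rangle I\big). \tag{13}$$

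Let $\varrho_{Y,j}(s)\in[0,+\infty]$ be the value of the semidefinite program (7), (12) for $G_{Y,j}$, with affine paths in $(x,w)$. It is nondecreasing in $j$.

The matrix $Y$ is obtained from a barrier version of (3). For $\mu>0$, consider the convex problem

$$\min_{x,r}\ r+\frac\mu2\|x\|^2-\mu\log\det Z,\qquad Z=G(t,x)+rI\succ0. \tag{14}$$

Its objective equals

$$\Big(\frac1m\operatorname{tr}Z-\mu\log\det Z\Big)+\Big(\frac\mu2\|x\|^2-\frac1m\operatorname{tr}G(t,x)\Big).$$

The two terms are strictly convex and have compact sublevel sets in $Z$ and $x$, respectively. Thus (14) has a unique minimizer, at which we set $Y(t,\mu)=\mu Z^{-1}$.

**Algorithm 1** Exact solution of the generalized eigenvalue problem.

*Require:* bounds $\ell_0\le t_\star<u_0$ and matrices $R_1,\dots,R_{N-1}\in\mathbb V$.

For $k=0,1,2,\dots$:

1. Compute $Y_k=Y(u_k,u_k-\ell_k)$.
2. Let $\theta_j=u_k-\sqrt{\varrho_{Y_k,j}(u_k)}$ for $0\le j\le N-1$. By binary search, find the least $j$, if any, for which $\theta_j=-\infty$ or $\vartheta(\theta_j)\ge0$.
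3. If this $j$ exists, $\theta_j$ is finite, and $G(\theta_j,x)\succeq0$ has a solution $x$, then **return** $(\theta_j,x)$.
4. Let $t=(\ell_k+u_k)/2$. Set $(\ell_{k+1},u_{k+1})=(\ell_k,t)$ if $\vartheta(t)<0$, and $(\ell_{k+1},u_{k+1})=(t,u_k)$ otherwise.

The test in step 2 is equivalent to $\theta_j\le t_\star$. Since $\theta_j$ is nonincreasing in $j$, binary search is valid.

*Termination* We first locate the cluster points of $Y_k$. The proof adapts the standard argument for maximal complementarity of the limit of the central path (see, e.g., [21]) to a moving level.

**Lemma 10** *Let Assumption 3 hold, let $0<\mu_k\to0$, and let $|s_k-t_\star|\le\mu_k$. Then $Y(s_k,\mu_k)$ has unit trace, and all cluster points of this sequence lie in the relative interior $\operatorname{ri}\mathcal Y$.*

*Proof* Omit the index $k$, put $\tau=s-t_\star$ and $Y=Y(s,\mu)$, and let $(\hat x,\hat r)$ solve (14). Stationarity in $r$ gives $\operatorname{tr}Y=1$. Stationarity in $x$, together with $\langle Y,Z\rangle=m\mu$, gives

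$$\langle Y,G(s,x)\rangle=m\mu-\hat r+\mu\langle\hat x,x-\hat x\rangle\quad\text{for all }x. \tag{15}$$

Fix an optimal $x_\star$ and some $Y_\star\in\operatorname{ri}\mathcal Y$ of unit trace. Then

$$\mu\langle Y_\star,Y^{-1}\rangle=\langle Y_\star,Z\rangle=\tau\langle Y_\star,B(\hat x)\rangle+\hat r.$$

Add this to (15) at $x=x_\star$ and divide by $\mu$ to obtain

$$\langle Y_\star,Y^{-1}\rangle+\frac{\langle Y,S\rangle}\mu+\|\hat x\|^2=m+\langle\hat x,x_\star\rangle+\frac\tau\mu\big(\langle Y_\star,B(\hat x)\rangle-\langle Y,B(x_\star)\rangle\big).$$

The right side is at most $\kappa_1(1+\|\hat x\|)$, with $\kappa_1$ independent of $k$. The three terms on the left are nonnegative. Hence each is bounded by a constant $\kappa_2>0$ independent of $k$.

Let $\bar Y$ be a cluster point. Then $\bar Y\succeq0$ and $\langle\bar Y,S\rangle=0$. By (15),

$$\langle Y,G(s,x)-G(s,x_\star)\rangle=\mu\langle\hat x,x-x_\star\rangle\to0$$

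for every $x$, so $\bar Y\in\mathcal Y$. Finally, $\operatorname{tr}(Y^{-1/2}Y_\star Y^{-1/2})\le\kappa_2$ implies $Y_\star\preceq\kappa_2Y$. Thus $\bar Y-Y_\star/\kappa_2\in\mathcal Y$, and $\bar Y\in\mathcal Y+\operatorname{ri}\mathcal Y\subset\operatorname{ri}\mathcal Y$. □

**Theorem 11** *Let Assumption 3 hold. Then every pair returned by Algorithm 1 solves (4). If Assumption 4 also holds, then the algorithm terminates after finitely many iterations for Lebesgue-almost every $(R_1,\dots,R_{N-1})$.*

*Proof* A returned pair is feasible and satisfies $\theta_j\le t_\star$, so it is optimal.

For termination, use Lemma 2 to choose $x_\star$ with $b(x_\star)\succ0$ and $\mathcal L=\operatorname{span}\mathcal Y$. Put $j=\dim\mathcal L-1$ and

$$\Lambda Y=\big(\operatorname{tr}Y,\langle R_1,Y\rangle,\dots,\langle R_j,Y\rangle\big).$$

The trace is a nonzero functional on $\mathcal L$ and extends to a basis of the dual space. Hence the determinant of $\Lambda|_{\mathcal L}$ is a nonzero polynomial in the $R_i$, and $\Lambda|_{\mathcal L}$ is invertible for almost every choice. Fix such a choice. Then $\Pi=(\Lambda|_{\mathcal L})^{-1}\Lambda$ is a linear projection of $\mathbb V$ onto $\mathcal L$.

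Suppose that the algorithm does not terminate. Then $\delta_k=u_k-t_\star$ satisfies $0<\delta_k\le u_k-\ell_k\to0$. We verify the conditions of Remark 1 for $G_{Y_k,j}$ and large $k$.

First we show that $G_{Y_k,j}(t_\star,x,w)$ is never positive definite. Put $\tilde Y_k=\Pi Y_k$. The sequence $Y_k$ is bounded, and by Lemma 10 its cluster points lie in $\operatorname{ri}\mathcal Y$. These points are fixed by $\Pi$, so $\tilde Y_k$ has the same cluster points. By Assumption 4, $\operatorname{ri}\mathcal Y$ is open in $\mathcal L$. Therefore $\tilde Y_k\in\mathcal Y$ for all large $k$. Since $\Lambda\tilde Y_k=\Lambda Y_k$, the matrix $\tilde Y_k$ has unit trace and is orthogonal to $R_i-\langle R_i,Y_k\rangle I$ for $i\le j$. It follows that

$$\langle\tilde Y_k,G_{Y_k,j}(t_\star,x,w)\rangle=0\quad\text{for all }(x,w),$$

which rules out positive definiteness.

Next we construct a tangent path. The matrices $I,R_1,\dots,R_j$ define a basis of the dual of $\mathcal L$. So there are $\lambda\in\mathbb R$ and $\bar w\in\mathbb R^j$, independent of $k$, such that

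$$D=B(x_\star)+\sum_{i=1}^j\bar w_iR_i-\lambda I$$

is orthogonal to $\mathcal L$. Take $v$ and $\gamma$ from Lemma 8. Substitution into (13) gives

$$G_{Y_k,j}(t_\star+\tau,\,x_\star+\tau v,\,\tau\bar w)\succeq(\beta_k\tau-\gamma\tau^2)I,\qquad\beta_k=\lambda-\sum_{i=1}^j\bar w_i\langle R_i,Y_k\rangle,$$

for all $\tau\in\mathbb R$. The equation $\langle\tilde Y_k,D\rangle=0$ shows that $\beta_k=\langle\tilde Y_k,B(x_\star)\rangle$. For large $k$, Lemma 2(a) and compactness therefore give

$$\beta_k\ge\beta:=\min\{\langle Y,B(x_\star)\rangle\mid Y\in\mathcal Y,\ \operatorname{tr}Y=1\}>0.$$

For large $k$ we also have $2\gamma\delta_k\le\beta$. Remark 1 now gives $\varrho_{Y_k,j}(u_k)=\delta_k^2$, that is, $\theta_j=t_\star$. Step 2 then selects an index $i\le j$ with $t_\star\ge\theta_i\ge\theta_j=t_\star$. Since (4) has a solution, step 3 returns, a contradiction. □

In particular, independent Gaussian matrices $R_i$ give termination with probability one. The randomness lies in the algorithm, and the problem data are arbitrary within Assumptions 3 and 4.

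*Accuracy* Finite termination refers to exact solutions of the convex subproblems, as do the rates in [4]. It is not a statement about bit complexity. The step (9), however, does not amplify a relative optimality error. If Theorem 4 applies and a solver returns a feasible point with $\rho\ge(1-\epsilon)\varrho(s)$, where $0\le\epsilon\le1$, then Lemma 3 yields

$$f(p(t_+))-t_\star\le\big(1-\sqrt{1-\epsilon}\big)(s-t_\star)\le\epsilon(s-t_\star).$$

*Complexity* One iteration of Algorithm 1 solves (14) and at most $2\lceil\log_2(N+1)\rceil+2$ semidefinite programs, whose matrix inequalities have order at most $2m$. The confidence interval is halved whether or not Assumption 4 holds.

In the nondegenerate case, the proof applies with $j=0$ for every choice of the $R_i$. The algorithm then stops at the latest when $2^k\ge2\gamma(u_0-\ell_0)/\beta$. In general, the number of iterations depends on the data, the initial interval, and the $R_i$. We make no claim of termination when Assumption 4 fails.

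## 6 Examples

Both examples are solved in closed form.

*A slow Newton iteration* Let $q\ge4$ be even, $C=X=[-\tfrac12,\tfrac12]\times\mathbb R$, $T=\mathbb R$, and

$$f(x)=\max\Big\{\frac{x_1^q+x_2}{1+x_1},\ \frac{x_1^q-x_2}{3+x_1}\Big\}.$$

Clearing the denominators gives $\psi(t,x)=x_1^q-t(2+x_1)+|x_2+t|$, with $t_\star=0$ and $x_\star=0$. For small $|t|$, the minimizer in (3) is $\big((t/q)^{1/(q-1)},-t\big)$ and

$$\vartheta(t)=-2t-(q-1)\big(|t|/q\big)^{q/(q-1)}.$$

Here $\psi$ is not differentiable at the solution and the solution map is not Lipschitz continuous. Newton's method on $\vartheta$ has order exactly $q/(q-1)$, which tends to one as $q$ grows. In contrast, the affine path $p(t)=(0,-t)$ gives $\psi(t,p(t))=-2t$. This is a tangent path with $\gamma=0$, so one solve of (7) is exact for every $s>0$.

*A degenerate eigenvalue problem* Let $G(t)=\operatorname{diag}(t,2t)$, with no variable $x$ and no block $c$. Then $t_\star=0$. The problem is strictly complementary, but $\mathcal L$ contains all diagonal matrices. Minimizing over $t$ in (12) gives, for $s>0$,

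$$\varrho(s)=\max_{\sigma>0}\ \min\{\sigma s-\sigma^2/4,\ 2\sigma s-\sigma^2\}=\tfrac89s^2.$$

Thus (9) converges only linearly, with ratio $1-\sqrt8/3$, and no tangent path exists. Now take $R_1=\operatorname{diag}(0,1)$ and any $Y=\operatorname{diag}(1-y,y)$ with $0<y<1$. The matrix $G_{Y,1}(0,w)=w\operatorname{diag}(-y,1-y)$ is never positive definite, and the path $w=-t$ gives $G_{Y,1}=(1+y)tI$. Algorithm 1 therefore terminates in its first iteration.
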